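\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}

\DeclareMathOperator{\EX}{E}
\DeclareMathOperator{\trace}{trace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\St}{{\tilde S}}
\newcommand{\Xt}{{\tilde X}}
\newcommand{\Yt}{{\tilde Y}}
\newcommand{\Zt}{{\tilde Z}}
\newcommand{\uv}{{\underline u}}
\newcommand{\Uv}{{\underline U}}
\newcommand{\Xv}{{\underline X}}
\newcommand{\Yv}{{\underline Y}}
\newcommand{\Zv}{{\underline Z}}
\newcommand{\Stv}{{\underline {\tilde S}}}
\newcommand{\Xtv}{{\underline {\tilde X}}}
\newcommand{\Ytv}{{\underline {\tilde Y}}}
\newcommand{\Ztv}{{\underline {\tilde Z}}}

\begin{document}
\title{A Short Proof That Scalar Lattices Achieve the Private-Message Capacity of Gaussian Vector Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
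\c{S}ener, Kramer, Shamai, B\"ohnke, and Xu showed that scalar dirty paper coding with a modulo interval, amplitude shift keying (ASK), and truncated Gaussian shaping achieves, with time sharing, the interior of the capacity region of Gaussian vector broadcast channels with private messages and a total power constraint. A shorter proof is given. The decoder reuses the encoder's shaping rule, with a smaller variance, as its metric. The rate is then bounded using only second moments, and one Riemann sum estimate controls all error terms. The proof applies to any dither that is independent of the noise, and hence also without a dither.
\end{abstract}

\section{Introduction}
Scalar lattices and probabilistic shaping suffice for dirty paper coding (DPC) at all rates inside the private-message capacity region of a $K$-receiver Gaussian vector broadcast channel \cite{sener-bc}. The scheme splits the channel into scalar channels and applies the method of \cite{sener-polar,sener-dpc} to each. The difficulty is that the noise of a scalar channel contains the shaped signals of other users, and so is not Gaussian. The proof in \cite{sener-bc} therefore studies its density. It shows that the dithered inputs are independent, encloses their convolution between symmetric unimodal functions, deduces that the modulo output is almost uniform, and bounds the differential entropies of the input and output. It then appeals to the calculation in \cite{sener-dpc}.

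We prove the same theorem without these steps. The rate of a scalar channel is $H(U|S')-H(U|Y')$, where $U$ is an amplitude shift keying (ASK) symbol, and $S'$ and $Y'$ are the interference and output after scaling and modulo reduction. The encoder draws $U$ from a sampled Gaussian of variance 1 centered at $S'$. We bound $H(U|Y')$ by using a sampled Gaussian of variance $v=1/(1+\sigma^2)$ centered at $Y'$, where $\sigma^2$ is the signal-to-noise ratio. In the logarithm of the ratio of these two distributions, the quadratic terms asymptotically cancel on average, and the normalizing constants leave $\frac12\log(1+\sigma^2)$. Only second moments of the noise appear. The inputs need not be independent, nor $U$ uniform, so the dither becomes optional.

Sec.~\ref{sec:prelim} below sets notation and states the Riemann sum estimate. Sec.~\ref{sec:BC} specifies the scheme and the theorem, which is proved in Sec.~\ref{sec:proof}. Sec.~\ref{sec:conc} has closing remarks. The Appendix proves the estimate and, for completeness, a known coding lemma. The only substantial result we import is the description of the capacity region in \cite{weingarten}, on which \cite{sener-bc} also relies.

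\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Vectors are underlined, matrices are bold, and ${\bf I}$ is an identity matrix. Expectation, entropy, and mutual information are written as $\EX[\cdot]$, $H(\cdot)$, and $I(\cdot\,;\cdot)$, and rates are in nats. Let $\phi_v(x)=e^{-x^2/(2v)}/\sqrt{2\pi v}$. For $A>0$, the number $x\bmod A$ is the element of $x+A\mathbb Z$ in $[-A/2,A/2)$, so that
\begin{align}
  |x \bmod A| \le |x|. \label{eq:mod}
\end{align}
The $M$-ASK alphabet with spacing $\Delta=A/M$ is
\begin{align}
  \mathcal U=\{-A/2+(m+1/2)\Delta : m=0,\dots,M-1\}.
\end{align}
We measure errors by
\begin{align}
  \epsilon = A/M+e^{-A^2/9}
\end{align}
which is small if $A$ is large and $M$ is much larger than $A$. We write $O(\epsilon)$ for a quantity of magnitude at most $c\,\epsilon$ for all sufficiently small $\epsilon$. The implied constants may depend on $v$ and on the channel and covariance matrices, but not on $A$, $M$, the dithers, or the shift $t$ below.

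\subsection{Sampled Gaussian Functions}
The following elementary estimate takes the place of \cite[Lemma~3]{sener-bc}; see the Appendix for its proof.

\begin{lemma}\label{lemma:riemann}
Let $f(x)=x^r\phi_v(x)$ with $r\in\{0,1,2\}$ and $0<v\le1$. Uniformly in $t\in\mathbb R$, we have
\begin{align}
  \Delta\sum_{u\in\mathcal U} f\big((u-t)\bmod A\big)=\int_{\mathbb R}f(x)\,dx+O(\epsilon).
  \label{eq:riemann}
\end{align}
\end{lemma}

Truncated Gaussian shaping \cite{sener-dpc} with center $t$ and variance parameter $v$ is the distribution
\begin{align}
  G_v(u|t)=\frac{\Delta\,\phi_v\big((u-t)\bmod A\big)}{d_v(t)},\quad u\in\mathcal U
  \label{eq:G}
\end{align}
where $d_v(t)$ is the sum of the numerators over $\mathcal U$. Lemma~\ref{lemma:riemann} with $r=0$ gives
\begin{align}
  d_v(t)=1+O(\epsilon). \label{eq:d}
\end{align}
If $U\sim G_1(\cdot|t)$ and $X=(U-t)\bmod A$, then the cases $r=1,2$ give, again uniformly in $t$,
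\begin{align}
  \EX[X]=O(\epsilon),\qquad \EX[X^2]=1+O(\epsilon). \label{eq:moments}
\end{align}

\section{Gaussian Vector Broadcast Channels}
\label{sec:BC}

\subsection{Model and Coding Schemes}
The channel is memoryless, with input $\Xv\in\mathbb R^{n_{\rm t}}$ and outputs
\begin{align}
  \Yv_k={\bf H}_k\Xv+\Zv_k\in\mathbb R^{n_k},\quad k=1,\dots,K
  \label{eq:BC}
\end{align}
where $\Zv_k$ is zero-mean Gaussian noise that has an invertible covariance matrix ${\bf Q}_k$ and is independent of all variables at the transmitter. Each receiver has its own independent, uniform message, and the input power is limited to $P>0$. The complex channels of \cite{sener-bc}, which have circularly-symmetric noise, take the form \eqref{eq:BC} by stacking real and imaginary parts. A receiver can append outputs that are pure noise, so we may assume $n_k\ge n_{\rm t}$.

DPC goes back to \cite{gelfand,costa} and was applied to vector broadcast channels in \cite{caire}. High-dimensional lattice strategies appear in \cite{erez}. Discrete Gaussian shaping is analyzed in \cite{ling,campello} and applied to DPC in \cite{liu}; the flatness factor bounds of \cite{ling} are analogs of \eqref{eq:d}--\eqref{eq:moments} for infinite lattices. The density-based analysis of \cite{sener-dpc,sener-bc} is carried over to source coding in \cite{sener-wz,sener-ds}.

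The tools we combine are also known. Bounding an entropy with an auxiliary distribution is standard, e.g., see \cite{arnold}. That a Gaussian metric is sensitive only to the noise power is the theme of \cite{lapidoth}, and second-moment bounds on DPC rates are given in \cite{erez,bergel}. Our metric is a modulo version of the discrete Gaussian posterior in \cite{ling}.

\subsection{Capacity Region and Parallel Channels}
Fix an ordering of the receivers, labeled $1,\dots,K$, and positive semidefinite matrices ${\bf K}_1,\dots,{\bf K}_K$. Define
\begin{align}
  \check{\bf Q}_k &= {\bf Q}_k+\sum\nolimits_{l>k}{\bf H}_k{\bf K}_l{\bf H}_k^T \label{eq:Qcheck}\\
  C_k &= \tfrac12\log\det\left({\bf I}+\check{\bf Q}_k^{-1}{\bf H}_k{\bf K}_k{\bf H}_k^T\right). \label{eq:Ck}
\end{align}
By \cite{weingarten}, the capacity region is the closed convex hull of the tuples satisfying $0\le R_k\le C_k$ for all $k$, taken over all orderings and all matrices with $\sum_k\trace({\bf K}_k)\le P$.

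We use the decomposition of \cite{sener-bc}. Take a singular value decomposition (SVD)
\begin{align}
  \check{\bf Q}_k^{-1/2}{\bf H}_k{\bf K}_k^{1/2}={\bf U}_k{\bf\Sigma}_k{\bf V}_k^T
\end{align}
where ${\bf U}_k$ has $n_{\rm t}$ orthonormal columns, ${\bf V}_k$ is orthogonal, and ${\bf\Sigma}_k$ is diagonal with entries $\sigma_{k,i}\ge0$, $i=1,\dots,n_{\rm t}$. Then $C_k=\sum_i\frac12\log(1+\sigma_{k,i}^2)$. The precoder ${\bf B}_k={\bf K}_k^{1/2}{\bf V}_k$ and the filter ${\bf F}_k={\bf U}_k^T\check{\bf Q}_k^{-1/2}$ satisfy
\begin{align}
  {\bf B}_k{\bf B}_k^T={\bf K}_k,\quad
  {\bf F}_k{\bf H}_k{\bf B}_k={\bf\Sigma}_k,\quad
  {\bf F}_k\check{\bf Q}_k{\bf F}_k^T={\bf I}.
  \label{eq:identities}
\end{align}
With the input $\Xv=\sum_k{\bf B}_k\Xtv_k$, the entries of $\Ytv_k={\bf F}_k\Yv_k$ are
\begin{align}
  \Yt_{k,i}=\sigma_{k,i}\Xt_{k,i}+\St_{k,i}+\Zt_{k,i} \label{eq:scalar}
\end{align}
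where
\begin{align}
  \Stv_k &= {\bf F}_k{\bf H}_k\sum\nolimits_{l<k}{\bf B}_l\Xtv_l \label{eq:S}\\
  \Ztv_k &= {\bf F}_k\Big({\bf H}_k\sum\nolimits_{l>k}{\bf B}_l\Xtv_l+\Zv_k\Big). \label{eq:Z}
\end{align}
The real form of a complex SVD is a real SVD with each singular value repeated. Thus, \eqref{eq:scalar} includes the real and imaginary parts of the scalar channels in \cite{sener-bc}, scaled by $\sqrt2$.

\subsection{Parallel DPC with Scalar Lattices}
\label{subsec:scheme}
The transmitter and receiver $k$ share dithers $D_{k,i}$ that are independent of the channel noise. In \cite{sener-bc}, they are mutually independent and uniform on $[-A/2,A/2)$. We permit any joint distribution, including $D_{k,i}=0$.

The transmitter treats the pairs $(k,i)$ in lexicographic order, so it knows $\St_{k,i}$ when it reaches $(k,i)$. We drop the subscripts when discussing one pair, and set
\begin{align}
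  \alpha=\frac{\sigma}{1+\sigma^2},\qquad v=\frac{1}{1+\sigma^2}. \label{eq:alpha}
\end{align}
The scalar scheme of \cite{sener-polar,sener-dpc,sener-bc} is
\begin{align}
  S' &= (\alpha\St+D)\bmod A \label{eq:Sp}\\
  U &\sim G_1(\cdot|S') \label{eq:U}\\
  \Xt &= (U-S')\bmod A \label{eq:X}\\
  Y' &= (\alpha\Yt+D)\bmod A \label{eq:Yp}
\end{align}
where \eqref{eq:U} is the distribution of $U$ given all dithers and all earlier symbols, and \eqref{eq:Yp} is computed by the receiver. The rate studied in \cite{sener-dpc,sener-bc} is $I(U;Y')-I(U;S')$. We work instead with
\begin{align}
  J=\EX\left[\log\frac{G_v(U|Y')}{G_1(U|S')}\right]. \label{eq:J}
\end{align}
We have $H(U|S')=-\EX[\log G_1(U|S')]$, and the non-negativity of divergence gives $H(U|Y')\le-\EX[\log G_v(U|Y')]$. Hence
\begin{align}
  I(U;Y')-I(U;S')=H(U|S')-H(U|Y')\ge J. \label{eq:gibbs}
\end{align}

The next lemma confirms that the rates $J_{k,i}$ are simultaneously achievable. It is a Gelfand--Pinsker type result, and the Appendix proves it with the random codes of \cite{li}. We make no claim about the complexity of these outer codes.

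\begin{lemma}\label{lemma:coding}
Fix $A$ and $M$. Suppose $\EX[\|\Xv\|^2]<P$ and that each rate $R_{k,i}\ge0$ is either zero or less than $J_{k,i}$. Then there are block codes over $\mathcal U$ of rates $R_{k,i}$, one per scalar channel, that encode using $S'_{k,i}$, decode from $Y'_{k,i}$, meet the power constraint, and have vanishing average error probability.
\end{lemma}

We can now state the result of \cite{sener-bc}, extended to general dithers.

\begin{theorem}\label{thm:main}
Consider the channel \eqref{eq:BC} and any dithers independent of the noise. For each ordering and each choice of ${\bf K}_1,\dots,{\bf K}_K$, the scheme \eqref{eq:Sp}--\eqref{eq:Yp} satisfies
\begin{align}
  \EX[\|\Xv\|^2] &= \sum\nolimits_k\trace({\bf K}_k)+O(\epsilon) \label{eq:power}\\
  J_{k,i} &\ge \tfrac12\log(1+\sigma_{k,i}^2)-O(\epsilon)\quad\text{for all }k,i. \label{eq:rate}
\end{align}
Moreover, every rate tuple in the interior of the capacity region is achieved by time sharing among finitely many such schemes, for all $A$ and $M$ for which $\epsilon$ is sufficiently small.
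\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Powers and Correlations}
\label{subsec:power}
Given the dithers and the earlier symbols, $S'$ is a constant. By \eqref{eq:moments}, the input $\Xt$ thus has conditional mean $O(\epsilon)$ and conditional second moment $1+O(\epsilon)$. It follows that $\EX[\Xt^2]=1+O(\epsilon)$ for every input and that, for any input $\Xt^\circ$ preceding $\Xt$,
\begin{align}
  \big|\EX[\Xt\Xt^\circ]\big|\le O(\epsilon)\,\EX\big[|\Xt^\circ|\big]=O(\epsilon).
\end{align}
The second-moment matrix of the $Kn_{\rm t}$ inputs is therefore ${\bf I}+O(\epsilon)$, entry by entry.

Since $\Zv_k$ has zero mean and is independent of the inputs, $\EX[\|\Xv\|^2]$, $\EX[\Zt^2]$, and $\EX[\Xt\Zt]$ are fixed affine functions of this matrix. By \eqref{eq:Qcheck}, \eqref{eq:identities}, and \eqref{eq:Z}, their values at ${\bf I}$ are $\sum_k\trace({\bf K}_k)$, 1, and 0, respectively. This proves \eqref{eq:power} and
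\begin{align}
  \EX[\Zt^2]=1+O(\epsilon),\qquad \EX[\Xt\Zt]=O(\epsilon). \label{eq:second}
\end{align}

\subsection{Rates of the Scalar Channels}
\label{subsec:rate}
By \eqref{eq:scalar} and \eqref{eq:Sp}--\eqref{eq:Yp}, the difference $Y'-U$ is congruent modulo $A$ to
\begin{align}
  Z'=(\alpha\sigma-1)\Xt+\alpha\Zt.
\end{align}
The moments just computed and \eqref{eq:alpha} give
\begin{align}
  \EX[(Z')^2]=(\alpha\sigma-1)^2+\alpha^2+O(\epsilon)=v+O(\epsilon). \label{eq:Zp}
\end{align}
We thus have
\begin{align}
  J &\overset{(a)}{\ge} \EX\left[\log\frac{\phi_v(Z')}{\phi_1(\Xt)}\right]
       +\EX\left[\log\frac{d_1(S')}{d_v(Y')}\right] \nonumber\\
    &\overset{(b)}{=} \frac12\log\frac1v+\frac{\EX[\Xt^2]}{2}-\frac{\EX[(Z')^2]}{2v}+O(\epsilon) \nonumber\\
    &\overset{(c)}{=} \frac12\log(1+\sigma^2)+O(\epsilon) \label{eq:key}
\end{align}
where $(a)$ uses \eqref{eq:G} and the bound $|(U-Y')\bmod A|\le|Z'|$ from \eqref{eq:mod}, $(b)$ uses \eqref{eq:d}, and $(c)$ holds because both quadratic terms are $\frac12+O(\epsilon)$. This is \eqref{eq:rate}.

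\subsection{Interior of the Capacity Region}
An interior rate tuple is strictly exceeded, in every coordinate, by a finite convex combination of tuples $(C_1,\dots,C_K)$ with $\sum_k\trace({\bf K}_k)\le P$. By continuity of \eqref{eq:Ck}, this remains true after multiplying all the ${\bf K}_k$ by a factor slightly less than one. For small $\epsilon$, each of the resulting schemes has power less than $P$ by \eqref{eq:power}. By \eqref{eq:rate} and Lemma~\ref{lemma:coding}, each serves the receivers at rates at least $C_k-O(\epsilon)$. Time sharing with the weights of the convex combination completes the proof. \hfill$\square$

\subsection{Remarks on the Parameters}
\begin{itemize}
\item In \cite{sener-bc}, $\alpha$ is the minimum mean square error coefficient for the actual powers, which in our scaling is $\sigma\EX[\Xt^2]/(\sigma^2\EX[\Xt^2]+\EX[\Zt^2])$. The bounds of Sec.~\ref{subsec:power} do not depend on $\alpha$, so this coefficient is within $O(\epsilon)$ of \eqref{eq:alpha}. Hence \eqref{eq:Zp} and the theorem hold for it too.
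\item Each scalar channel may have its own $A$ and $M$. The proof is the same, with $\epsilon$ the largest of the individual values.
\item For a fixed channel and fixed ${\bf K}_k$, choosing $A=3\sqrt{\log M}$ makes the error terms in \eqref{eq:power}--\eqref{eq:rate} of order at most $\sqrt{\log M}/M$.
\end{itemize}

\section{Conclusions}
\label{sec:conc}
The broadcast theorem of \cite{sener-bc} follows from a Riemann sum estimate, a second-moment calculation, and the three lines of \eqref{eq:key}. The estimate holds for every shift of the ASK alphabet, which is why no averaging over a dither is needed. A natural next step is to test the metric $G_v$, with and without dithering, on practical codes.

\section*{Appendix}

\subsubsection*{Proof of Lemma~\ref{lemma:riemann}}
Split $[-A/2,A/2)$ into $M$ half-open cells of length $\Delta$. Each cell contains exactly one of the points $(u-t)\bmod A$. On a cell, $f$ differs from its value at that point by at most the integral of $|f'|$ over the cell. The error in \eqref{eq:riemann} is therefore at most
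\begin{align}
  \Delta\int_{\mathbb R}|f'(x)|\,dx+\int_{|x|\ge A/2}|f(x)|\,dx.
\end{align}
The first integral is finite. The second is at most $e^{-A^2/9}$ times $\int_{\mathbb R}|f(x)|e^{4x^2/9}dx$, which is finite because $v\le1$. \hfill$\square$

\subsubsection*{Proof of Lemma~\ref{lemma:coding}}
We use a finite-alphabet form of the Poisson matching argument of Li and Anantharam \cite{li}. Let $n$ be the block length, and draw the dithers independently over time. For each scalar channel, let $N=\lceil e^{nR}\rceil$ and draw a table of unit-mean exponential variables $T(w,\uv)$, $w\in\{1,\dots,N\}$, $\uv\in\mathcal U^n$. All entries of all tables are independent of each other and of the messages, dithers, and noise. Define two distributions on $\mathcal U^n$ by
\begin{align}
  a(\uv)=\prod_{j=1}^n G_1(u_j|S'_j),\qquad b(\uv)=\prod_{j=1}^n G_v(u_j|Y'_j)
\end{align}
where $j$ indexes time. To send the message $W$, the encoder selects the string $\Uv$ minimizing $T(W,\uv)/a(\uv)$ and applies \eqref{eq:X}. Call the minimum value $\tau$. The decoder finds the pair $(w,\uv)$ minimizing $T(w,\uv)/b(\uv)$ and outputs $w$.

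Condition on the messages, the dithers, and the strings of the earlier encoders. The ratios $T(W,\uv)/a(\uv)$ are then independent exponential variables whose rates $a(\uv)$ sum to one. Hence $\tau$ is exponential with unit mean, and $\Uv$ has exactly the distribution $a(\cdot)$. Applying this to the encoders in turn shows that the $n$ channel uses are independent copies of the scheme in Sec.~\ref{subsec:scheme}.

A decoding error requires
\begin{align}
  T(w,\uv)\le\tau\,\frac{a(\Uv)}{b(\Uv)}\,b(\uv)
\end{align}
for some $w\ne W$ and some $\uv$. The entries with $w\ne W$ play no part in the transmission, so they remain unit-mean exponential given $(W,\Uv,\tau,a,b)$. Using $\Pr[T\le x]\le x$ and the union bound, the conditional error probability is at most
\begin{align}
  \min\left\{1,\ (N-1)\,\tau\,a(\Uv)/b(\Uv)\right\}. \label{eq:error}
\end{align}
This is zero if $R=0$. Otherwise, we have $N-1\le e^{nR}$ with $R<J$, while $\frac1n\log[b(\Uv)/a(\Uv)]\to J$ in probability by the law of large numbers (the summands are bounded). Thus, \eqref{eq:error} tends to zero in probability, and hence in mean.

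Similarly, the block energy exceeds $nP$ with vanishing probability. In that event, let the transmitter send zeros and count an error. The total error probability of the $Kn_{\rm t}$ scalar channels then vanishes on average over the tables and dithers, and therefore also for some sequence of their realizations. \hfill$\square$

\end{document}
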